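# Avalanches of closest-minimum jumps in a high-dimensional random landscape: A mixed spherical model with clustering at fixed energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pure spherical $p$-spin model, Pacco, Rosso and Ros found that jumps between closest minima of equal energy are memoryless, and they left the case of mixed models open. We prove that mixed models can violate this property by an arbitrarily large factor. Our examples are $3+p+P$ spin models with no external field, large degrees and tuned coefficients. We start from a uniformly random minimum in a suitable energy window and always jump to the closest unvisited minimum in that window. With high probability the first jump is long, and it is followed by exponentially many jumps whose lengths and true energy barriers are both smaller by any prescribed factor. The window is fixed as the dimension grows. It can be as narrow as $p^{-10}$ in energy density, or it can contain all lower energies. The results concern the geometry of the landscape, and we do not analyze Langevin dynamics.

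---

In elastic interfaces and in models of glass-forming liquids, one slow activated event can set off many faster ones [1,2]. Pacco, Rosso and Ros [3,4] asked whether these *thermal avalanches* have a counterpart in mean-field energy landscapes. For the pure spherical $p$-spin model, their three-point complexity shows avalanche precursors only when the system climbs to higher energies. At constant energy, each jump to the closest minimum looks like the previous one. Ref. [3] ends by asking how much of this is special to the pure model.

Here we show that no quantitative version of this conclusion holds for all mixed models. For every $\eta>0$ we construct a model and an energy window in which the first jump has a length of order one. Each of the next $e^{cN}$ jumps, for some $c>0$, has overlap at least $1-\eta$ and crosses a barrier at most $\eta$ times the first one. The statement holds for typical disorder and for the exact closest minimum. The barriers are optimized over all continuous paths, so we do not have to assume, as in [3], that they grow with distance.

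The construction uses terms of widely separated degrees, a device that also produces many levels of replica symmetry breaking [5]. We use the fact that a pure model of large degree concentrates its Gibbs measure in small, distant regions, proved by El Alaoui, Montanari and Sellke [6]. The estimates we need are derived below, by a planting argument like theirs. Our lower bounds adapt Subag's idea that many nearly independent replicas give enough concentration for a union bound over the sphere [7].

Section I defines the model, and Sec. II recalls earlier results and states the theorem. Section III introduces the quantities that describe clustering. Section IV proves the statements on overlaps, and Sec. V those on barriers. We conclude in Sec. VI. The Appendices prove the four propositions used along the way.

## I. The mixed spherical model

Let $S$ be the unit sphere of $\mathbb R^N$, with uniform probability measure $\sigma$, geodesic distance $d$ and closed balls $B(x,r)$. A configuration is ${\bf s}=\sqrt N x$ with $x\in S$, and the overlap of two configurations is $x\cdot y$. Let $h_n(x)=\langle g_n,x^{\otimes n}\rangle$, where the tensors $g_n$ have independent $\mathcal N(0,1/N)$ entries. The energy is $\mathcal E({\bf s})=-Nf(x)$, where

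$$
f=V+\theta h_P,\qquad V=U+v,\qquad U=ah_3,\qquad v=\beta h_p. \tag{1}
$$

Its covariance is $N\xi(x\cdot y)$, with $\xi(R)=a^2R^3+\beta^2R^p+\theta^2R^P$. Minima of $\mathcal E$ are maxima of $f$. All derivatives are taken on the sphere.

The free parameters are an overlap $q\in(0,1)$, small numbers $\alpha,a\in(0,1)$ and a large integer $p$. Set

$$
\ell=\log p,\quad P=\lceil p^{1+\alpha}\rceil,\quad \Delta=q^3-q^6,\quad u=-\tfrac12\log(1-q^2),\quad
\omega=\frac{1-\alpha a^2(1+\Delta/2)}{1+\alpha}.
$$

Let $\beta,\theta>1$ solve

$$
\beta^2-\log\beta^2=\ell+2(\omega-u),\qquad
\theta^2-\log\theta^2=1+\log P-\beta^2-2u. \tag{2}
$$

Thus $\beta^2=\ell+O(\log\ell)$ and $\theta^2=\alpha\ell+O(\log \ell)$. We work at energy density $-L$, where $L=\beta^2+\theta^2$.

## II. Jumps between closest minima

### A. Previous results

The Kac-Rice formula gives the mean number of stationary points of spherical models [8]. The two-point complexity, which counts stationary points around a reference minimum, was computed for pure models in [9]. Kent-Dobias [10] computed it for mixed models within a replica symmetric ansatz. He found that energy and stability vary separately among the neighbors of a minimum, and our example exploits this freedom.

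The three-point complexity of [3] is obtained with replicas for the pure model and evaluated for $p=3$. In that work, *clustering* means that a neighbor of a typical minimum has stationary points at overlaps where a typical point of the same energy has none. No clustering is found when the three energies are equal. We know of no earlier example of it in a mixed model.

### B. Definition and main result

Fix a width $\varpi\in[p^{-10},\infty]$ and let

$$
X=\{x\in S:\ \nabla f(x)=0,\ \ L\le f(x)\le L+\varpi\}.
$$

A small $\varpi$ describes iso-energetic jumps, while $\varpi=\infty$ allows every stationary point of energy density at most $-L$. Draw $x_0$ uniformly from $X$. Let $x_{k+1}$ be the point of $X\setminus\{x_0,\dots,x_k\}$ closest to $x_k$, with ties broken arbitrarily. The barrier from $x$ to $y$ is

$$
\mathcal B(x,y)=N\inf_{\pi}\ \max_{z\in\pi}\,[f(x)-f(z)],
$$

where $\pi$ runs over continuous paths in $S$ from $x$ to $y$.

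**Theorem.** *Let $q,\eta\in(0,1)$. Take $\alpha$ sufficiently small, then $a$ sufficiently small, then $p$ sufficiently large. For every $\varpi\in[p^{-10},\infty]$, the following hold with probability tending to one as $N\to\infty$.*

1. *All points of $X$ are nondegenerate local minima of the energy, and $|X|\ge e^{Nu/2}$.*
2. *The first jump satisfies*
$$|x_0\cdot x_1-q|\le\eta,\qquad \mathcal B(x_0,x_1)\ge \tfrac12N\log p .$$
3. *For every $1\le k\le \exp(Np^{-5})$,*
$$x_k\cdot x_{k+1}\ge1-\eta,\qquad \mathcal B(x_k,x_{k+1})\le \tfrac\eta2N\log p .$$

Thus a typical point of $X$ has no other point of $X$ at overlap above $q+\eta$, while its closest neighbor has exponentially many at overlap at least $1-\eta$. For small $\eta$, this is clustering with all three energies in the same window.

## III. Landscape's geometry: intensity and local mass

**The mechanism.** Heuristically, the three terms in (1) have separate roles. The $P$-spin term creates the minima, with an intensity set by $V$. The $p$-spin term concentrates this intensity in small funnels. The three-spin term carries the memory: a typical minimum has $U\approx a^2$, but its neighbors at overlap $q$ have $U\approx a^2(1+\Delta)$. Equation (2) makes funnels become crowded halfway between these two values.

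**Conventions.** Constants $C$ may depend on $q,\eta,\alpha$, and constants $c>0$ also on $a$. Neither depends on $p$ or $N$. Estimates hold for $N$ large given $p$, and $o(1)$ denotes a uniform error that vanishes as $p\to\infty$. "With high probability" refers to $N\to\infty$. We identify a density with its measure, so that $\lambda(Q)=\int_Q\lambda\,d\sigma$. The small scales are

$$
\delta=\delta_p=\frac{\ell}{\sqrt p},\qquad \delta_P=\frac{\ell}{\sqrt P},\qquad t=p^{-3},\qquad w=p^{-4},\qquad\gamma=p^{-6}.
$$

Let $d_q=\arccos q$ and $j=\frac12\cot d_q$. Fix $\varepsilon=\varepsilon(q,\eta)>0$ such that $|r-d_q|\le3\varepsilon$ implies

$$
0<r<\tfrac\pi2,\qquad|\cos r-q|\le\eta,\qquad\cot r\ge\tfrac32j,\qquad\cos^3r-\cos^6r\ge\tfrac{15}{16}\Delta. \tag{3}
$$

Recall that $N^{-1}\log\sigma(B(x,r))\to\log\sin r$ for $0<r\le\pi/2$, and note that $u=-\log\sin d_q$.

**Regular points.** Given $x$ and $n\in\{p,P\}$, write

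$$
h_n(y)=h_n(x)(x\cdot y)^n+\tilde h_n(y). \tag{4}
$$

The field $\tilde h_n$ is independent of $h_n(x)$. We call $x$ *$n$-regular* if $\|\nabla^i\tilde h_n\|\le n^{i/2}\ell^{1/8}$ on $B(x,2\delta_n)$ for $0\le i\le3$. For $n=P$ we also require $|\tilde h_P|\le C_0\sqrt{\alpha\ell}$ on $B(x,2\delta)$, where $C_0$ is a large absolute constant.

**Two likely events.** Let $\mu=3U+pv+P\theta h_P$ be the radial derivative of $f$. Let $\rho_{\rm sc}$ be the semicircle law of radius $2\sqrt{\xi''(1)}$. The event $\mathcal S$ requires two things, uniformly on $S$. First, $\mu$ and $\nabla^2f+\mu\,\mathrm{Id}$ are bounded by a large constant depending on $p$. Second, the spectral measure of this matrix is at bounded-Lipschitz distance at most $\varepsilon_N$ from $\rho_{\rm sc}$, where $\varepsilon_N\to0$ slowly. We call $V$ *admissible* if $\mathbb P(\mathcal S\mid V)\ge3/4$ and, on all of $S$,

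$$
\|U\|_{C^3}\le Ca,\qquad |v|\le\ell+\ell^{3/4},\qquad|\nabla V|\le C\ell\sqrt p,\qquad\|\nabla^2V\|\le C\ell p .
$$

By Lemma A1, with high probability $\mathcal S$ holds and $V$ is admissible.

**Intensity.** Let $\Omega(\mu)=\int\log|\mu-z|\,\rho_{\rm sc}(dz)$. For $|U|\le1$ and $v\in I=[-2\ell,L-\theta^2/2]$, with $V=U+v$, set

$$
\Psi(U,v)=\frac{1-\log(\theta^2P)}2-\frac{(L-V)^2}{2\theta^2}+\Omega\big(3U+pv+P(L-V)\big).
$$

For $v\notin I$, replace $v$ by the nearest endpoint of $I$. The intensity is

$$
\lambda(x)=e^{NF(x)},\qquad F=\Psi(U,v)-\frac{\min(|\nabla V|^2,P)}{2\theta^2P}. \tag{5}
$$

Neither cutoff is active when $V$ is admissible.

On $I$, the argument of $\Omega$ is at least $P\theta^2/3$, whereas $\sqrt{\xi''(1)}\sim P\theta$. We can therefore use the series $\Omega(\mu)=\log\mu+O(\xi''(1)/\mu^2)$ and differentiate it. With $\bar V=V-\beta^2$, this gives

$$
\Psi=A+\bar V-\frac{\bar V^2}{2\theta^2}+\log\Big(1-\frac{\bar V}{\theta^2}\Big)+o(1)\le A+\bar V+o(1), \tag{6}
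$$

$$
\partial_v\Psi=1-\frac{\bar V}{\theta^2}-\frac{1+o(1)}{\theta^2-\bar V},\qquad
\partial_v^2\Psi=-\frac{1+o(1)}{\theta^2},\qquad|\partial_U\Psi|+|\partial_v\Psi|\le C. \tag{7}
$$

In particular $|F|\le C\ell$. By (2), the constant in (6) is

$$
A=\tfrac12\big(1+\log(\theta^2P)-\theta^2\big)=u+\tfrac12\beta^2=\omega+\tfrac12\log(\beta^2p). \tag{8}
$$

**Local mass.** Clustering is controlled by the sign of

$$
W(x)=N^{-1}\log\lambda(B(x,\delta)).
$$

The mean intensity near $x_0$ can be dominated by crowded funnels that are absent from a typical sample. We therefore introduce the cutoff $\tau(x)=\min\{1,e^{N(w-W(x))}\}$. Averaging at fixed $U$, define

$$
\rho(x)=\mathbb E\,\lambda(x),\qquad m(x)=\mathbb E[\lambda(x)\tau(x)],\qquad m^-(x)=\mathbb E[\lambda(x)\mathbf 1_{W(x)\le w/2}].
$$

Let $\mathbb P_x$ be the law of $g_p$ reweighted by $\lambda(x)/\rho(x)$.

## IV. The closest minimum: results

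### A. Four estimates

The first proposition says that the minima follow the intensity. Its lower bound holds in all balls at once, so it also applies around a point selected by the walk.

**Proposition 1.** *Condition on an admissible $V$.*

(a) *The $P$-regular stationary points with $f\ge L$ are nondegenerate maxima of $f$, at mutual distances greater than $2\delta_P$.*

(b) *For Borel $Q\subset S$, $\mathbb E[|X\cap Q|\mathbf 1_{\mathcal S}]\le e^{N\gamma}\lambda(Q)$. For a Borel set $Q$ of pairs with distances in $[\delta_P,\pi/2]$, $\mathbb E[|X^2\cap Q|\mathbf 1_{\mathcal S}]\le e^{N\gamma}\lambda^{\otimes2}(Q)$.*

(c) *The expected number, on $\mathcal S$, of points of $X$ that are not $P$-regular or have $f>L+\ell^{1/4}$ is at most $e^{-cN\ell^{1/4}}\lambda(S)$.*

(d) *With probability at least $1-e^{-N}$, every ball $B$ of radius at least $\delta$ with $\lambda(B)\ge e^{2N\gamma}$ satisfies $|X\cap B|\ge e^{-N\gamma}\lambda(B)$.*

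Call $x$ *low* if $U(x)\le a^2(1+\Delta/4)$, and *high* if $U(x)\ge a^2(1+3\Delta/4)$. Call $x$ *good* if it is low and, whenever $|r-d_q|\le\varepsilon$, the points that are not high contribute at most a fraction $e^{-Na^3}$ of $\int_{B(x,r)}e^{NU}d\sigma$.

**Proposition 2.** *With high probability, the points that are not good contribute at most a fraction $e^{-cN}$ of $\int_Se^{NU}d\sigma$.*

From now on, fix a $U$ with this property and with $\|U\|_{C^3}\le Ca$. Set $D=\alpha a^2\Delta/(4+4\alpha)$.

**Proposition 3.** *The following hold uniformly in $x,y\in S$.*

(a) *$N^{-1}\log\rho=u+U+o(1)$ and $e^{-CN/\ell}\rho\le m\le\rho$. The function $N^{-1}\log m$ is $Ca$-Lipschitz.*

(b) *The $\mathbb P_x$-probability that $x$ is not $p$-regular or that $|\bar V(x)|>\ell^{3/4}$ is at most $e^{-cN\ell^{1/4}}$.*

(c) *If $x$ is low, then $\mathbb P_x(W(x)>-D/2)\le e^{-cN/\ell}$.*

(d) *If $x$ is high, then $m^-(x)\le e^{-cNw/\ell}m(x)$.*

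(e) *If $\delta\le d(x,y)\le\pi/2$, then $\mathbb E[\lambda(x)\lambda(y)]\le e^{N\gamma}\rho(x)\rho(y)$. If also $d(x,y)\ge2\delta$, then*
$$\mathbb E[\lambda(x)\lambda(y)\mathbf 1_{W(y)\le w/4}]\le e^{N\gamma}\rho(x)m^-(y)+e^{-Np}.$$

Define the radius $r(x)$, which depends on the disorder only through $U$, by

$$
m\big(B(x,r(x))\big)=e^{5N\gamma}. \tag{9}
$$

Since $N^{-1}\log m=u+O(a)+o(1)$, we have $|r(x)-d_q|\le\varepsilon/2$ for small $a$.

**Proposition 4.** *With high probability, $\lambda(S)\ge e^{-2N\gamma}\rho(S)$, and $\lambda(B(x,r(x)))\ge e^{2N\gamma}$ for every $x\in S$.*

### B. Properties shared by all minima

In this subsection and the next, expected counts are restricted to the event that $V$ is admissible and $\mathcal S$ holds.

We have $\rho(S)\le e^{CN}$. Propositions 1(b,c) and 3(b), with Markov's inequality, show that with high probability

$$
\text{every }x\in X\text{ is }p\text{- and }P\text{-regular},\qquad f(x)\le L+\ell^{1/4},\qquad|\bar V(x)|\le\ell^{3/4}. \tag{10}
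$$

By Propositions 1(b) and 3(e), the expected number of pairs at distance in $[\delta,4\delta]$ is at most $e^{CN}\sigma(B(x,4\delta))$, which tends to zero. So with high probability

$$
\text{no two points of }X\text{ have distance in }[\delta,4\delta]. \tag{11}
$$

Propositions 1(d) and 4 give, with high probability,

$$
|X|\ge e^{-3N\gamma}\rho(S),\qquad|X\cap B(x,r(x))|\ge2\quad\text{for all }x\in S. \tag{12}
$$

Part 1 of the Theorem follows from (10), (12) and Propositions 1(a) and 3(a).

### C. The first jump lands in a cluster

Call $x\in X$ *exceptional* in any of the following four cases. We bound the expected number in each case with Proposition 1(b).

(i) *The point $x$ is not good, or $W(x)>-D/2$.* By Propositions 2 and 3(a,c), the expected number is at most $e^{-cN/\ell}\rho(S)$.

(ii) *We have $W(x)\le-D/2$, and some $y\in X$ has $\delta_P\le d(x,y)\le\delta$.* By the definition of $W$, the expected number is at most $e^{N(\gamma-D/2)}\rho(S)$.

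(iii) *Some $y\in X$ has $\delta\le d(x,y)\le d_q-\varepsilon$.* By Proposition 3(a,e), the expected number is at most
$$\rho(S)\exp\big(N[\log\sin(d_q-\varepsilon)-\log\sin d_q+Ca+o(1)]\big)\le e^{-cN}\rho(S).$$

(iv) *The point $x$ is good, and some $y\in X$ has $d_q-\varepsilon\le d(x,y)\le r(x)$ and $W(y)\le w/4$.* Split $B=B(x,r(x))$ into the high points and the rest. Proposition 3(d) applies to the first part. The definition of a good point and Proposition 3(a) apply to the second. Hence
$$m^-(B)\le\big(e^{-cNw/\ell}+e^{-N(a^3-o(1))}\big)m(B).$$
By (9) and Proposition 3(e), the expected number is at most $e^{N(8\gamma-cw/\ell)}\rho(S)$.

All four bounds are below $\exp(-Np^{-5})\rho(S)$. Comparing with (12), we see that with high probability $x_0$ is not exceptional.

Suppose this is so. Proposition 1(a) and (10) exclude a neighbor of $x_0$ within distance $2\delta_P$. Cases (i)–(iii) exclude one at any larger distance up to $d_q-\varepsilon$. By (12), there is a neighbor within distance $r(x_0)$. Therefore $|d(x_0,x_1)-d_q|\le\varepsilon$, and (3) gives the overlap bound in part 2.

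Case (iv) now gives $W(x_1)>w/4$. By Proposition 1(d), the cluster $K=X\cap B(x_1,\delta)$ satisfies

$$
|K|\ge e^{N(w/4-\gamma)}>\exp(Np^{-5})+1 .
$$

Its diameter is at most $2\delta$. By (11), every other point of $X$ is at distance more than $3\delta$ from it. The walk therefore visits all of $K$ before leaving, and each of these jumps has overlap at least $\cos2\delta\ge1-\eta$. This proves the overlap bound in part 3.

## V. Barriers and activated dynamics

**The shape of a funnel.** Let $x\in X$. By (10), $v(x)=\ell+o(\ell)$ and $\theta h_P(x)=\alpha\ell+o(\ell)$. The decomposition (4) and regularity then give

$$
|f(y)-\ell\,(x\cdot y)^p|\le C_1\alpha\ell\qquad\text{for }y\in B(x,2\delta), \tag{13}
$$

where $C_1=C_0+2$ is an absolute constant. We take $\alpha\le\eta/(6C_1)$.

**The first barrier.** Every path from $x_0$ to $x_1$ meets the sphere of radius $\delta$ around $x_0$. On that sphere (13) gives $f\le C_1\alpha\ell+o(1)\le\ell/2$. Since $f(x_0)\ge L\ge\ell$, the barrier is at least $N\ell/2$.

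**The later barriers.** Let $y,y'\in K$, and apply (13) with $x=x_1$. At both points, $\ell$ times the $p$-th power of the overlap with $x_1$ is at least $(1-C_1\alpha)\ell$. Small balls are geodesically convex, so the same holds along the geodesic from $y$ to $y'$. On this path $f\ge(1-2C_1\alpha)\ell$, while $f(y)\le(1+C_1\alpha)\ell$. Hence

$$
\mathcal B(y,y')\le3C_1\alpha N\ell\le\eta N\ell/2 .
$$

This completes the proof of the Theorem. ∎

**Interpretation.** In the effective dynamics of [3], a jump takes an Arrhenius time, exponential in its barrier. Within that description, the logarithm of each later waiting time is at most $\eta$ times that of the first. The bound used for $x_0$ also applies to any path from $K$ to $X\setminus K$. The avalanche thus has a definite end: leaving the cluster costs at least $N\ell/2$ again.

## VI. Conclusions

Memoryless jumps at fixed energy are not a general property of isotropic Gaussian mean-field landscapes. With three interaction terms, the closest neighbor of a typical, isolated minimum can belong to an exponentially large cluster. The ratio of the second jump length to the first has no positive lower bound over mixed models, and neither has the ratio of the barriers.

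Our degrees are large and not explicit, so the result says nothing about mixtures such as the $3+4$ model. The proof does not cover a window that shrinks to zero at fixed $p$. We also constrain only the energy of the minima, and not their stability. Whether Langevin dynamics follows the closest-minimum path is a separate question that we have not addressed.

## Appendix A: Gaussian estimates

Throughout, $n\in\{p,P\}$. The vector $J_n(x)=(h_n(x),\nabla h_n(x)/\sqrt n)$ has law $\mathcal N(0,\mathrm{Id}_N/N)$.

**Lemma A1.** *A fixed point $x$ fails to be $n$-regular with probability at most $e^{-cN\ell^{1/4}}$. The same holds conditionally on $J_n(x)$, provided $|\nabla h_n(x)|\le\sqrt n$. Moreover, with high probability $\mathcal S$ holds and $V$ is admissible.*

*Proof.* The constants $C$ in this proof are absolute. For $i\le3$ and unit tangent vectors $e_1,\dots,e_i$, consider the tensor $n^{-i/2}\nabla^i(y^{\otimes n})[e_1,\dots,e_i]$. Differentiating the kernel $(y\cdot y')^n$ shows that it has norm at most $C$ and is $C\sqrt n$-Lipschitz in $y$, with the $e$'s parallel transported. Over a ball of radius $r\ge n^{-1/2}$, these tensors therefore have covering numbers at most $(Cr\sqrt n/s)^{CN}$ at scale $s\le1$. The Dudley and Borell–TIS inequalities [11] give

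$$
\mathbb P\Big(\sup_{B(x,r)}n^{-i/2}\|\nabla^ih_n\|>C\sqrt{\log(2r\sqrt n)}+s\Big)\le2e^{-Ns^2/C}. \tag{A1}
$$

For $i=0$ the exponent is $-Ns^2/2$.

The field $\tilde h_n$, and the centered field conditioned on $J_n(x)$, come from orthogonal projections of $g_n$. They obey the same bound. The conditional mean of $\tilde h_n$ is $(x\cdot y)^{n-1}\nabla h_n(x)\cdot y$, whose $i$-th derivative is at most $Cn^{i/2}$. Taking $r=2\delta_n$, and also $r=2\delta$ when $n=P$, proves the claims on regularity.

Now cover $S$ by $(C\sqrt p)^N$ balls of radius $p^{-1/2}$. By (A1), with high probability $|h_p|\le\sqrt\ell+C$ and $\|\nabla^ih_p\|\le Cp^{i/2}\sqrt\ell$ everywhere. The same argument bounds three derivatives of $h_3$ and $h_P$ independently of $N$.

At a fixed point, $\nabla^2f+\mu\,\mathrm{Id}$ is a GOE matrix with off-diagonal variance $\xi''(1)/N$. Its spectral measure deviates from $\rho_{\rm sc}$ by a fixed amount with probability exponentially small in $N^2$ [12]. A net of size $e^{O(N)}$ and the derivative bounds make this uniform on $S$. Thus $\mathbb P(\mathcal S)\to1$, and so $\mathbb P(\mathcal S\mid V)\ge3/4$ with high probability. ∎

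**Lemma A2.** *If $y$ is at distance at least $\delta_n/3$ from both $x$ and $-x$, then*
$$\|N\operatorname{Cov}(J_n(x),J_n(y))\|_{\rm op}\le\kappa:=e^{-\ell^2/20}.$$

*Proof.* Differentiating $(x\cdot y)^n$ bounds the left side by $4n|x\cdot y|^{n-2}\le4n\exp[-(n-2)\ell^2/(18n)]$. ∎

Note that $\kappa$ is smaller than any power of $1/p$. This allows us to transfer a property of rare samples to typical ones.

**Lemma A3.** *Let $\zeta=p^{-50}$, and let $\mathcal A$ be a set of tensors with $\mathbb P(g_n\in\mathcal A)\ge e^{-Np}$. With probability at least $1-e^{-Np}$, there is $g'\in\mathcal A$ whose field satisfies $|J_n-J_n'|\le\zeta$ outside at most $p^{103}$ balls of radius $\delta_n/3$.*

*Proof.* Gaussian concentration [13] gives $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(g_n,\mathcal A)\ge s)\le e^{-Ns^2/4}$. With the stated probability, some $g'\in\mathcal A$ therefore has $|g_n-g'|\le p$.

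Suppose that $|J_n-J'_n|>\zeta$ at $y_1,\dots,y_M$, where $d(y_i,\pm y_k)>\delta_n/3$ for $i\ne k$. Choosing a unit component of $J_n(y_i)$ gives a unit tensor $T_i$ with $\langle g_n-g',T_i\rangle>\zeta$. Lemma A2 gives $|\langle T_i,T_k\rangle|\le\kappa$. By Cauchy–Schwarz,

$$
M^2\zeta^2\le p^2\Big|\sum_iT_i\Big|^2\le p^2(M+M^2\kappa).
$$

Hence $M\le2p^2/\zeta^2$. For a maximal such family, the balls around the points $\pm y_i$ cover the set where $|J_n-J_n'|>\zeta$. ∎

**Lemma A4.** *There is a family $\mathcal F$ of at most $e^{CN\ell}$ balls with the following property. Each $B=B(x,r)$ with $\delta\le r\le\pi$ contains the $p^{-20}$-neighborhood of some $B'\in\mathcal F$ of radius in $[r-3p^{-20},r]$. Moreover, $\nu(B')\ge e^{-N\gamma/4}\nu(B)$ for every density $\nu$ such that $N^{-1}\log\nu$ is $p$-Lipschitz.*

*Proof.* Let $s=p^{-20}$. Take centers in an $s$-net and radii in $s\mathbb Z$. Choose $B'$ with center within $s$ of $x$ and radius in $[r-3s,r-2s]$. It contains $B(x,r-4s)$. The radial contraction of $B$ onto this last ball moves points by at most $4s$. By concavity of the sine, its Jacobian is at least $(1-4s/r)^{N-1}$. The loss is at most a factor $e^{CNps}$. ∎

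## Appendix B: Counting minima at fixed $V$

We prove Proposition 1.

**Part (a).** Let $x$ be such a point, and put $r_0=1/(2\sqrt P)$. Admissibility gives $\theta h_P(x)\ge\theta^2/2-1$. On $B(x,r_0)$, the Hessian of $(x\cdot y)^P$ is at most $-0.6P\,\mathrm{Id}$. For $r_0\le d(x,y)\le2\delta_P$, we have $(x\cdot y)^P\le e^{-1/8}$.

On $B(x,2\delta_P)$, the remaining part $V+\theta\tilde h_P$ of $f$ has oscillation $o(\theta^2)$ and Hessian $o(P\theta^2)$. Therefore

$$
\nabla^2f\preceq-\tfrac15P\theta^2\,\mathrm{Id}\ \text{ on }B(x,r_0),\qquad
f(y)\le f(x)-1\ \text{ for }r_0\le d(x,y)\le2\delta_P. \tag{B1}
$$

Strict concavity excludes a second stationary point in $B(x,r_0)$. If two such points had distance in $[r_0,2\delta_P]$, each would be lower than the other.

**Parts (b) and (c).** By the Kac-Rice formula [14], the expected number of stationary points with a given property is the integral over $S$ of the density of $\nabla f(x)$ at zero, multiplied by

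$$
\mathbb E\big[\,|\det\nabla^2f(x)|\,\mathbf 1_{\rm property}\mid\nabla f(x)=0\,\big].
$$

For pairs, one uses the joint density and the product of the two determinants.

Condition also on $f(x)=L+s$, with $s\ge0$. This fixes $\mu=3U+pv+P(L+s-V)$. Up to subexponential factors:

- the area of $S$ is $(2\pi e/N)^{N/2}$;
- the gradient has density $(2\pi\theta^2P/N)^{-N/2}\exp[-N|\nabla V|^2/(2\theta^2P)]$;
- the value has density $\exp[-N(L+s-V)^2/(2\theta^2)]$;
- on $\mathcal S$, the absolute determinant is at most $e^{N\Omega(\mu)}$, as one sees by truncating the logarithm from below.

Their product is $e^{NF_s(x)}$, where $F_0=F$. The expansion of $\Omega$ gives $\partial_sF_s\le-1/3-s/\theta^2$, and $\partial_sF_s\ge-C$ for $s\le1$. Integrating over $s$ proves the one-point bound and the energy bound in (c). At a stationary point $|\nabla h_P|=|\nabla V|/\theta\le\sqrt P$, so Lemma A1 gives the rest of (c).

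By Lemma A2, the joint density of $J_P(x)$ and $J_P(y)$ is at most the product of the marginals times $\exp[CN\kappa(1+|J_P(x)|^2+|J_P(y)|^2)]$. Here $|J_P(x)|^2\le C\ell+2s^2/\theta^2$, and similarly at $y$. The terms in $s$ are absorbed by the decay of $F_s$, and $C\kappa\ell<\gamma/2$. This proves the two-point bound.

**Part (d).** Fix $B'\in\mathcal F$ with $\lambda(B')\ge e^{N\gamma}$. Let $Y$ count the $P$-regular stationary points in $B'$ with $f-L\in[p^{-11},2p^{-11}]$.

Given $V$, the matrix $\nabla^2f(x)+\mu(x)\mathrm{Id}$ is independent of $J_P(x)$. By admissibility and Lemma A1, with conditional probability at least $1/2$ the point $x$ is $P$-regular and this matrix satisfies the conditions in $\mathcal S$. By (B1), the Hessian then has no eigenvalue near zero, so its absolute determinant equals $e^{N\Omega(\mu)}$ up to a subexponential factor. Consequently

$$
\mathbb EY\ge e^{-N\gamma/4}\lambda(B')\ge e^{N\gamma/2}.
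$$

Part (a) gives $Y\le(C/\delta_P)^N\le e^{CN\ell}$. The event $\mathcal A=\{Y\ge\mathbb EY/2\}$ thus has probability at least $\frac12e^{-CN\ell}\ge e^{-Np}$.

Apply Lemma A3, and let $f'$ be the landscape built from $g'\in\mathcal A$. Each excluded ball meets at most one of the balls $B(x,r_0)$ around the points counted for $f'$. On all the others, $|f-f'|\le\theta\zeta$. By (B1), each of these contains a local maximum of $f$ within distance $p^{-20}$ of $x$, with value within $\theta\zeta$ of $f'(x)$. These maxima are distinct and belong to $X$.

So with probability at least $1-e^{-Np}$, the $p^{-20}$-neighborhood of $B'$ contains at least $e^{-N\gamma/2}\lambda(B')$ points of $X$. For admissible $V$, the function $F$ is $p$-Lipschitz. A union bound over $\mathcal F$ and Lemma A4 finish the proof. ∎

## Appendix C: The three-spin term

We prove Proposition 2, which is a high-temperature estimate of Franz–Parisi type [15]. We use the Paley–Zygmund inequality together with Gaussian concentration. An $a$-Lipschitz function of $g_3$ deviates from its median by $s$, in a given direction, with probability at most $e^{-Ns^2/(2a^2)}$.

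For small $a$, we have $a^2R^3+\frac12\log(1-R^2)\le0$ on $(-1,1)$. The second moment of $\int e^{NU}d\sigma$ then matches its squared mean on the exponential scale. It follows that $N^{-1}\log\int e^{NU}d\sigma\to a^2/2$ in probability. By Markov's inequality, it suffices to show that a fixed $x$ is good, except with exponentially small probability, under the law tilted by $e^{NU(x)}$.

Under that law $U(x)\sim\mathcal N(a^2,a^2/N)$, and the law of $U$ given $U(x)$ is unchanged. Condition on a value with $|U(x)-a^2|\le a^3$. For $|r-d_q|\le2\varepsilon$, let $Z(r)=\int_{B(x,r)}e^{NU}d\sigma$. Let $Z^-(r)$ be the contribution of the points that are not high. With $R=x\cdot y$,

$$
\mathbb EZ(r)=\int_{B(x,r)}\exp\big(N[U(x)R^3+\tfrac12a^2(1-R^6)]\big)\,\sigma(dy). \tag{C1}
$$

**Upper bound on $Z^-$.** Points at distance below $d_q-3\varepsilon$ contribute at most a fraction $e^{-N/C}$ of (C1), since the bracket is $O(a^2)$. For any other $y$, tilt further by $e^{NU(y)}$. Then $U(y)$ is Gaussian with variance at most $a^2/N$. By (3), its mean is

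$$
U(x)R^3+a^2(1-R^6)\ge a^2(1+7\Delta/8).
$$

Hence $\mathbb EZ^-(r)\le2e^{-Na^2\Delta^2/128}\,\mathbb EZ(r)$.

**Lower bound on $Z$.** Let $z$ be the overlap of the unit directions of $y$ and $y'$ orthogonal to $x$. The conditional covariance of $U(y)$ and $U(y')$ is

$$
\frac{a^2}N\big[(y\cdot y')^3-R^3R'^3\big]\le\frac{3a^2|z|}N .
$$

These two directions are independent and uniform on a sphere in $\mathbb R^{N-1}$. Therefore $\mathbb EZ^2/(\mathbb EZ)^2\le\mathbb E\,e^{3Na^2|z|}\le Ce^{9Na^4/2}$. By Paley–Zygmund and concentration, the median of $N^{-1}\log(Z/\mathbb EZ)$ is asymptotically at least $-3a^3$. Thus $Z(r)\ge e^{-4Na^3}\mathbb EZ(r)$, except with exponentially small probability.

Apply this bound, and Markov's inequality $Z^-\le e^{Na^3}\mathbb EZ^-$, on a grid of radii of mesh $a^3$. Both $Z$ and $Z^-$ increase with $r$, and (C1) changes by at most a factor $e^{CNa^3}$ between neighboring radii. For all $|r-d_q|\le\varepsilon$ we obtain

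$$
Z^-(r)/Z(r)\le\exp\big(N[Ca^3-a^2\Delta^2/128]\big)\le e^{-Na^3}
$$

when $a$ is small. ∎

## Appendix D: The mass of a funnel

### 1. A deterministic estimate

Call $x$ *typical* if it is $p$-regular, $|\bar V(x)|\le\ell^{1/4}$, and $\big||\nabla h_p(x)|^2/p-1\big|\le\ell^{-1/4}$.

**Lemma D1.** *If $x$ is typical, then*

$$
W(x)=\omega+\bar V(x)+o(1),\qquad\lambda(B(x,\delta))\le2\lambda(B(x,\delta/2)),
$$

*and $\|\nabla^2F\|\le p^2$ on $B(x,\delta)$.*

*Proof.* By (4), on this ball $v$ lies in the interior of $I$ and $\|\nabla^iV\|\le C\ell p^{i/2}$ for $i\le3$. The cutoffs in (5) are inactive, and differentiating gives the Hessian bound.

Write $y=\exp_x(z/(\beta\sqrt p))$, with $|z|\le\beta\ell$. Let $b=\nabla h_p(x)/\sqrt p$, so that $|b|=1+o(1)$. Regularity gives both $\beta\tilde h_p(y)=b\cdot z+O(\ell^{-3/8}|z|^2)$ and $|\beta\tilde h_p(y)|\le\beta\ell^{1/8}$. Since $(x\cdot y)^p\le e^{-|z|^2/(2\beta^2)}$, we find

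$$
V(y)-V(x)\ \begin{cases}
=b\cdot z-|z|^2/2+o(1),&|z|\le10,\\
\le2|z|-|z|^2/3+o(1),&10\le|z|\le\beta,\\
\le-\beta^2/3,&\beta\le|z|\le\beta\ell .
\end{cases}
$$

The set where $|z|=r$, and where the angle between $z$ and $b$ has cosine $s$, has volume exponent

$$
\log r+\tfrac12\log(1-s^2)-\tfrac12\log(\beta^2p)+o(1).
$$

By (6) and (8), the first region contributes the exponent

$$
\omega+\bar V(x)+\max_{r\le10,\ |s|<1}\Big[\log r+\tfrac12\log(1-s^2)+rs-\tfrac12r^2\Big]+o(1).
$$

The maximum is $0$, attained at $r=\sqrt2$ and $s=1/\sqrt2$. The other two regions contribute exponents below $\omega+\bar V(x)-1$. The first region lies in $B(x,\delta/2)$. ∎

### 2. Proof of Proposition 3

**The tilted law.** Under $\mathbb P_x$, the value $v=v(x)$ and the field $\tilde h_p$ are still independent. The density of $v$ is proportional to $e^{N\Gamma(v)}$, where

$$
\Gamma(v)=\Psi(U(x),v)-\frac{v^2}{2\beta^2}.
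$$

By (7), $-C/\ell\le\Gamma''\le-c/\ell$ on $I$. Outside $I$, the function $\Gamma$ decreases away from $I$ with slope at least one. Solving $\Gamma'=0$ shows that its maximizer $v_*$ satisfies

$$
U(x)+v_*-\beta^2=\frac{\alpha U(x)-1}{1+\alpha}+o(1),\qquad\Gamma(v_*)=u+U(x)+o(1).
$$

The law of $\tilde h_p$ is reweighted by the gradient factor in (5). This factor is at most one, and its mean is at least $e^{-CNp^{-\alpha}}$ by Jensen's inequality. These facts and Lemma A1 give the formula for $\rho$ in (a), and also (b). Adding the $\chi^2$ tail bound for $|\nabla h_p(x)|^2$, we get

$$
\mathbb P_x(x\text{ is not typical})\le e^{-cN/\sqrt\ell}. \tag{D1}
$$

At a typical point, Lemma D1 and the choice of $\omega$ give

$$
W(x)=\frac{\alpha}{1+\alpha}\Big[U(x)-a^2\big(1+\tfrac\Delta2\big)\Big]+v-v_*+o(1). \tag{D2}
$$

The first term is at most $-D$ at low points, and at least $D$ at high points.

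**Parts (a) and (c).** Part (c) follows from (D1), (D2) and the curvature of $\Gamma$.

The event that $x$ is typical and $v-v_*\in[-3,-2]$ has $\mathbb P_x$-probability at least $e^{-CN/\ell}$. On it $\tau(x)=1$, so $m\ge e^{-CN/\ell}\rho$. The bound $m\le\rho$ is immediate.

Let $O$ be the plane rotation taking $x$ to $x'$. By isotropy of $h_p$, $m(x')$ equals $m(x)$ computed with $U\circ O$ in place of $U$. The two functions differ by at most $Ca\,d(x,x')$ in $C^1$. By (5) and (7), $F$ and $W$ change by at most $Ca\,d(x,x')$ everywhere. This proves the Lipschitz bound.

**Part (d).** Let $x$ be high. By (D2), if $x$ is typical and $W(x)\le w/2$, then $v\le v_*-D/2$. Shift $v$ to $v+s$ while keeping $\tilde h_p$ fixed. This changes $F$, and hence $W$, by at most $Cs$. Choose $s=w/(2C)$, so that $\tau(x)=1$ after the shift.

For $v\le v_*-D/2$, the shift increases $\Gamma$ by at least $cw/\ell$, and it leaves $\nabla V(x)$ unchanged. A change of variables and (D1) give

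$$
m^-(x)\le e^{-cNw/\ell}m(x)+e^{-cN/\sqrt\ell}\rho(x).
$$

By (a), the last term is negligible.

**Part (e).** Obtain $g_p'$ from $g_p$ by resampling the $N$ orthonormal coordinates that form $J_p(x)$. Then $g_p'$ has the same law as $g_p$ and is independent of $\lambda(x)$. Except with probability $e^{-Np^2/8}$, we have $|J_p(x)-J_p'(x)|\le p$.

By (5) and (7), $F(z)$ is an $\ell$-Lipschitz function of $J_p(z)$. Lemma A2 then gives $|F(z)-F'(z)|\le\ell p\kappa$ whenever $d(z,\pm x)\ge\delta/3$. This applies at $z=y$, and on all of $B(y,\delta)$ if $d(x,y)\ge2\delta$. In the latter case $W(y)\le w/4$ implies $W'(y)\le w/2$. Independence gives both inequalities. The excluded event is controlled by $|F|\le C\ell$. ∎

## Appendix E: From the truncated mean to typical samples

We prove Proposition 4.

**Lemma E1.** *Let $\nu\le\lambda$ be a measure determined by $g_p$ and supported in a fixed set $Q$. Suppose that $\nu$ always gives mass at most one to every ball of radius $\delta/3$, and that $\mathbb E\nu(Q)\ge e^{N\gamma}$. Then $\lambda(Q)\ge e^{-N\gamma}\mathbb E\nu(Q)$ with probability at least $1-e^{-Np}$.*

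*Proof.* Since $\nu(Q)\le e^{CN\ell}$, the event $\{\nu(Q)\ge\mathbb E\nu(Q)/2\}$ has probability at least $e^{-Np}$. Apply Lemma A3 to it. Outside the excluded balls we have $|F-F'|\le\ell\zeta$. Therefore

$$
\lambda(Q)\ge e^{-N\ell\zeta}\big(\tfrac12\mathbb E\nu(Q)-p^{103}\big).\qquad∎
$$

**The whole sphere.** Take $\nu=\lambda\mathbf 1_{W\le0}$. If a ball of radius $\delta/3$ contains a point $y$ with $W(y)\le0$, it lies in $B(y,\delta)$ and has mass at most one. Propositions 2 and 3(a,c) give $\mathbb E\nu(S)\ge\rho(S)/2$. Lemma E1 proves the first claim.

**A ball of radius near $d_q$.** The cutoff $\tau$ allows funnels of mass $e^{Nw}$, which is too large for Lemma E1. We remove this excess by showing that the relevant part of a funnel is only an exponentially small fraction of it.

Fix $B=B(x,r)$ with $|r-d_q|\le\varepsilon$. For $y\in B\setminus\{x\}$, let $Ty$ be the point reached by moving a distance $t$ further from $x$ along the geodesic. The map $T$ is injective. By (3), its Jacobian at distance $s$ from $x$ is

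$$
\Big(\frac{\sin(s+t)}{\sin s}\Big)^{N-2}\ge e^{Njt}.
$$

On $B$, define

$$
\nu(y)=\lambda(y)\,\tau(y)\,\mathbf 1\{F(Ty)\ge F(y)-jt/2\}.
$$

Let $Q$ be the intersection of $B$ with a ball of radius $\delta/3$. For $y\in Q$ we have $TQ\subset B(y,\delta)$, so $\tau(y)\le e^{Nw}/\lambda(TQ)$. Hence

$$
\nu(Q)\le\frac{e^{N(w+jt/2)}}{\lambda(TQ)}\int_Q\lambda(Ty)\,\sigma(dy)\le e^{N(w-jt/2)}\le1. \tag{E1}
$$

It remains to show that the indicator costs little on average. Let $y'$ be the point at distance $t$ from $y$ on the same geodesic, on the side opposite to $Ty$. Suppose that $y$ is typical and the indicator vanishes. By Lemma D1,

$$
F(y')\ge2F(y)-F(Ty)-p^2t^2\ge F(y)+jt/4 .
$$

If $y'$ is also typical, then $\tau(y)\le2\tau(y')$, by Lemma D1 and the inclusion $B(y',\delta/2)\subset B(y,\delta)$. Using (D1) at both points,

$$
m(y)-\mathbb E\nu(y)\le e^{-cN/\sqrt\ell}\rho(y)+e^{-Njt/4}\Big[2m(y')+e^{-cN/\sqrt\ell}\rho(y')\Big].
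$$

By Proposition 3(a), the right side is at most $\big[\frac14+3e^{Nt(Ca-j/4)}\big]m(y)$. The constant $C$ does not depend on $a$, so we may take $Ca<j/8$. Then $\mathbb E\nu(B)\ge m(B)/2$.

Together with (E1) and Lemma E1, this shows that if $m(B)\ge2e^{N\gamma}$, then

$$
\lambda(B)\ge\tfrac12e^{-N\gamma}m(B)
$$

with probability at least $1-e^{-Np}$. By a union bound, with high probability this holds for all such $B$ in $\mathcal F$.

Finally, by (9), Proposition 3(a) and Lemma A4, every $B(x,r(x))$ contains one of these balls with $m$-mass at least $e^{4N\gamma}$. Its $\lambda$-mass is then at least $e^{2N\gamma}$, which proves Proposition 4. ∎
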